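# The Price of Anarchy of Iterative Maximum Likelihood on Networks: Portfolio Analysis and Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative maximum likelihood, each of $n$ agents on a connected graph starts with an independent $\mathcal N(\mu,1)$ signal. In every round, each agent adopts the minimum-variance unbiased linear combination of its own estimate and those of its neighbors. Mossel and Tamuz introduced this process in 2009. They asked for its price of anarchy, the ratio of its limiting variance to the optimal variance $1/n$, and conjectured that the ratio is unbounded. The best lower bound we know of is their $1.07$, and their simulations suggested order $\sqrt n$ on paths. We prove that the worst-case price of anarchy is $n^{1-o(1)}$, even on trees. This establishes unboundedness and determines the exponent. The proof treats each update as a portfolio of a global estimator and local estimators. A first stage drives the optimal weights of the local estimators close to zero throughout the tree, and a second stage shows that they never recover. On the same trees, simple averaging has variance $n^{-1+o(1)}$, while locally optimal averaging has variance $n^{-o(1)}$.

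## 1 Introduction

Agents who estimate a common quantity over a network must decide how to weight their neighbors. Equal weights give simple iterative averaging [1], which ignores both the accuracy of the neighbors and their correlations. Iterative maximum likelihood [2] uses both. Each agent knows the graph and chooses the weights that minimize its variance in the next round.

Mossel and Tamuz [2] proved that this rule finds the global sample mean on vertex-transitive graphs and on stars. On the path with four vertices it loses a factor $4(2-\sqrt3)\approx1.07$. They asked how large the loss can be and conjectured that it is not bounded [2, Section 5]. The difficulty is that the weights depend nonlinearly on the state and can be negative and arbitrarily large. An agent may extrapolate from a tiny difference between two neighbors, so near-agreement at one time does not by itself control the limit.

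Our view of each update as a portfolio comes from the analysis of prompt-based federated learning by Pan, Huang and Shi [3]. They separate global from local features, follow the coefficients in two stages, and mix a global and a local predictor as two assets of a portfolio. Their optimal mixing coefficient explains when diversification helps. We study where it vanishes. For assets with equal income, this happens when the local asset is far riskier, and also when it equals the global asset plus uncorrelated noise. We build a network that passes from the first regime to the second and stays there.

Our contributions are as follows.

- We prove that the price of anarchy is unbounded. A short argument gives more than $\sqrt n/4$ on graphs of diameter three (Proposition 5.1).
- We identify *locked* states, in which the optimal portfolios nearly ignore their local assets. We prove that the process never leaves these states and converges geometrically from them (Theorem 4.3).
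- We construct trees that become locked while their variance is still $n^{-o(1)}$. The worst-case price of anarchy is therefore $n^{1-o(1)}$ (Theorem 5.4 and Corollary 5.5).

## 2 Related Work

Our problem belongs to the theory of learning on networks, and our method comes from work on combining predictors.

### 2.1 Learning on networks

Simple averaging goes back to DeGroot [1]. Golub and Jackson [4] characterized when it is consistent in large networks. Gaussian agents who remember all their observations reach the optimal estimator [5, 6]. On a tree, they do so within a number of rounds equal to the diameter [6].

The closest work is [2], where agents have no memory. Besides the results above, it shows that the limiting variance is at most the reciprocal of the largest neighborhood size. Our trees attain this bound within a constant factor. The recursion at their center is the one solved in [2, Theorem A.1] for the four-vertex path. We rederive it in the form we need.

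It is known in other models that a shared source can obscure independent information. Examples include the royal family of Bala and Goyal [7], sequential Gaussian learning [8], and learning about a changing state [9]. The first two use one-way observation, and the third uses a moving target. Here observation is mutual, the target is fixed, and communication continues forever.

### 2.2 Global–local portfolios

Minimum-variance mixing is classical in finance [10] and forecasting [11]. Pan, Huang and Shi [3] apply it to global and local prompts and compute the best mixture. We borrow their portfolio viewpoint, and our global–local decomposition and two-stage plan resemble theirs. Our proofs do not depend on their theorems.

## 3 Preliminary

**Notation.** We write $|x|$ for the Euclidean norm, $\mathbf 1_A$ for the indicator of a set, and $\operatorname{aff}$ for the affine hull. The neighborhood $N[v]$ includes $v$. Constants in $O(\cdot)$ are absolute. Numbered results of [2] refer to its arXiv version.

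### 3.1 Iterative maximum likelihood

Let $G$ be a connected undirected graph on $n$ vertices, with independent signals $X_v\sim\mathcal N(\mu,1)$. Identify a linear estimator with its coefficient vector $x\in\mathbb R^n$. It is unbiased when its coefficients sum to one, and its variance is $|x|^2$. The process is

$$
x_v(0)=\mathbf 1_{\{v\}},\qquad x_v(t+1)=\text{the least-norm point of }\operatorname{aff}\{x_w(t):w\in N[v]\}.\tag{1}
$$

The vector $x_v(t)$ is supported within distance $t$ of $v$. Also, $|x_v(t+1)|\le|x_w(t)|$ for every $w\in N[v]$.

We use two facts from [2, Lemma 2.3 and Eq. (8)]. All variances $|x_v(t)|^2$ decrease to a common limit $\sigma_\infty^2(G)$. Moreover, $x_v(t)-\frac1n\sum_wx_w(t)\to0$ for every $v$.

The price of anarchy is $\operatorname{PoA}(G)=n\,\sigma^2_\infty(G)$. Since $x_v(1)$ is uniform on $N[v]$,

$$
1\le\operatorname{PoA}(G)\le\frac{n}{\max_v|N[v]|}.\tag{2}
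$$

## 4 Analysis Framework for Iterative Maximum Likelihood

This section reduces the process on a symmetric tree to a chain of small portfolios. All proofs are in the appendix.

**Layered trees.** Take two adjacent roots, both of depth $0$. Give each vertex of depth $j$ exactly $d_j$ children for $0\le j<L$, where $L\ge2$. Fix a path $v_0,\dots,v_L$ from a root to a leaf, and write $x_j=x_{v_j}$.

Let $x\mapsto x^*$ exchange the two halves of the tree. Let $\Pi_j$ average a vector over the automorphisms fixing $v_j$, and put $Qx=\frac12(\Pi_0x-(\Pi_0x)^*)$. These are orthogonal projections, with

$$
\operatorname{range}Q\subset\operatorname{range}\Pi_0\subset\dots\subset\operatorname{range}\Pi_L.
$$

Finally, let $x_{-1}=x_0-Qx_0$. This is the midpoint of the two root vectors.

**Lemma 4.1 (Portfolio Representation).** *At all times $\Pi_jx_j=x_j$, and $\Pi_jx_{j+1}$ is the average of the vectors of the children of $v_j$. For $0\le j\le L$, the vector $x_j(t+1)$ is the least-norm point of*

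$$
\operatorname{aff}\{x_{j-1}(t),\ x_j(t),\ \Pi_jx_{j+1}(t)\},
$$

*where the last point is omitted for $j=L$.*

**Connection with the optimal mixing coefficient.** Consider a mixture $(1-\theta)x_G+\theta x_{\rm loc}$ of a global and a local estimator. Let $b=|x_{\rm loc}|/|x_G|$, and let $\rho$ be their correlation. Both have income $\mu$. With equal incomes, and without the restriction $\theta\in[0,1]$, the optimal coefficient of [3] becomes

$$
\theta^\star=\frac{1-\rho b}{1+b^2-2\rho b}=-\frac{\langle x_G,x_{\rm loc}-x_G\rangle}{|x_{\rm loc}-x_G|^2}.\tag{3}
$$

It tends to zero as $b\to\infty$, and it vanishes when $\rho b=1$. In a layered tree, the parent supplies the global asset. We want $\rho b\approx1$ on every parent–child edge, so that agents essentially copy their parents. To prevent extrapolation, we also need the three assets of each agent to stay far from collinear, relative to their separation.

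**Locked states.** For a state $(x_0,\dots,x_L)$ with nonzero successive differences, define

$$
e_j=x_j-x_{j-1},\qquad \ell_j=|e_j|,\qquad \nu_j=e_j/\ell_j,\qquad \alpha_j=\langle x_{j-1},\nu_j\rangle\qquad(0\le j\le L).
$$

Then $e_0=Qx_0$ and $\alpha_0=0$. By (3), $-\alpha_j/\ell_j$ is the optimal weight of $x_j$ in a mixture with $x_{j-1}$. We measure angles and departure from a plane by

$$
c_j=\langle\nu_j,\nu_{j+1}\rangle,\qquad S=\operatorname{span}(\nu_0,Q\nu_1),\qquad \delta=\max_j8^{-j}\operatorname{dist}(\nu_j,S).
$$

**Definition 4.2.** Fix a sufficiently small absolute constant $\eta>0$. Put $\gamma=\eta\,20^{-2L}$ and $M=48\cdot8^L$. A state is *locked* if

- **(L1)** $0<\ell_0\le\ell_j\le20^j\ell_0$ for $1\le j\le L$;
- **(L2)** $|\alpha_j|\le\eta\,20^{-j}\ell_0$ for $1\le j\le L$;
- **(L3)** $|c_j|+M\delta\le\gamma$ for $1\le j<L$;
- **(L4)** $0.2+M\delta\le|c_0|\le0.3-M\delta$.

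**Theorem 4.3 (Locking).** *If the state at time $T$ is locked, then so is every later state, and $\ell_0(t+1)\le\ell_0(t)/3$ for $t\ge T$. All agents converge geometrically to a common vector $x_\infty$, and*

$$
|x_\infty-x_0(T)|\le3\ell_0(T).
$$

Neither the hypotheses nor the conclusion involve the branching numbers $d_j$. A locked tree may therefore contain many more signals than its limiting variance reflects.

## 5 Networks with a Large Price of Anarchy

### 5.1 Constructions

Our first graph fixes the global–local mixture after one round.

**Proposition 5.1 (Unboundedness).** *Let $m\ge2$. Attach $m$ leaves to each vertex of a clique of size $m$, so that $n=m^2+m$. On this graph the process converges, and*

$$
\operatorname{PoA}=\frac{(m+1)^2}{4m}>\frac{\sqrt n}{4}.
$$

To reach the optimal exponent we use trees. For integers $k\ge1$ and $\Delta\ge2$, let $\mathcal T_{k,\Delta}$ be the layered tree with $L=2^k+1$ and

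$$
d_0=\Delta^4,\qquad d_1=\Delta^2,\qquad d_2=d_4=d_8=\dots=d_{2^k}=\Delta,\qquad d_j=1\ \text{otherwise}.
$$

Its size satisfies

$$
2\Delta^{k+6}\le n\le2(L+1)\Delta^{k+6}.\tag{4}
$$

Each root collects about $\Delta^4$ signals in the first round. Because the branching depths double, any other agent can collect only $O(L^2\Delta^3)$ signals before the root's estimate reaches it. That estimate is therefore much less risky than the local assets it meets.

### 5.2 Analysis for the trees

In Lemma 5.2, Theorem 5.3 and Appendices B and C.2, **all coefficient vectors are multiplied by $\Delta^2$**. This scaling commutes with (1).

The global features are the four orthonormal vectors

$$
f=\Delta^{-2}\mathbf 1_{\text{children of }v_0},\qquad g=\mathbf 1_{\{v_0\}},\qquad f^*,\qquad g^*.
$$

Every $\Pi_j$ fixes them. Put $F_1=f$ and $F_2=(f+f^*+g)/3$. For $s\ge2$, let $F_{s+1}$ be the least-norm point of $\operatorname{aff}\{F_s,F_s^*,F_{s-1}\}$.

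To describe this sequence, set

$$
z=\tfrac14(f+f^*+g+g^*),\qquad p=\tfrac12(f+f^*-g-g^*).
$$

Let $h_s=(f-f^*)/\sqrt2$ for odd $s$, and $h_s=(g-g^*)/\sqrt2$ for even $s$.

**Lemma 5.2 (Global Coefficients; cf. [2, Theorem A.1]).** *Let $\xi_1=1$ and $\xi_{s+1}=1/(4-\xi_s)$, so that $\xi_s$ decreases to $2-\sqrt3$. Then*

$$
F_s=z+\tfrac12\xi_sp+y_sh_s,\qquad |y_s|=\xi_1\cdots\xi_s/\sqrt2,\qquad |F_s|^2=\xi_s.
$$

During the first stage, this sequence travels down the tree almost unchanged.

**Theorem 5.3 (Propagation).** *Let $R=\sqrt\Delta/(2L)$. There is an absolute constant $C_1$ such that, whenever $t\ge1$ and $R\ge e^{C_1t^2}$,*

$$
|x_j(t)-F_{t-j}|\le e^{C_1t^2}/R\qquad\text{for }0\le j\le\min(L,t-1).
$$

After $O(L)$ rounds the state is locked, and Theorem 4.3 controls all later rounds. In the original units, this gives our main result.

**Theorem 5.4 (Limiting Variance).** *There is an absolute constant $C$ with the following property. If $k\ge1$ and $\Delta\ge\exp(C4^k)$, then iterative maximum likelihood converges on $\mathcal T_{k,\Delta}$, and*

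$$
\sigma_\infty^2\ge\frac1{4\Delta^4},\qquad\text{so that}\qquad\operatorname{PoA}(\mathcal T_{k,\Delta})\ge\tfrac14\,n^{1-4/(k+6)}.
$$

**Corollary 5.5 (Worst-Case Price of Anarchy).** *The largest price of anarchy among connected graphs with at most $N$ vertices lies between $N^{1-O(1/\log\log N)}$ and $N$. The same holds among trees.*

The diameter of $\mathcal T_{k,\Delta}$ depends only on $k$. Thus, for each $\varepsilon>0$, a price of anarchy of $n^{1-\varepsilon}$ already occurs on arbitrarily large trees of bounded diameter.

## 6 Comparison with Other Protocols

In its limit, simple averaging weights $X_v$ in proportion to $|N[v]|$. Its limiting variance is therefore at most $\max_v|N[v]|/\sum_v|N[v]|$. On our trees this is $(\Delta^4+2)/(3n-2)\le\Delta^4/n$. Agents who remember their own past estimates reach the sample mean [2, Proposition 4.3]. Under the hypothesis of Theorem 5.4, the three protocols compare as follows.

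| Protocol | Limiting variance on $\mathcal T_{k,\Delta}$ | As $k\to\infty$ |
|---|---|---|
| Maximum likelihood with memory | $1/n$ | $n^{-1}$ |
| Simple averaging | at most $\Delta^4/n$ | $n^{-1+o(1)}$ |
| Iterative maximum likelihood | at least $1/(4\Delta^4)$ | $n^{-o(1)}$ |

Choosing the best weights in every round can thus be worse than using equal weights by a factor $n^{1-o(1)}$.

## 7 Conclusion

The price of anarchy of iterative maximum likelihood is unbounded, as Mossel and Tamuz conjectured, and its worst-case growth is $n^{1-o(1)}$. The cause is visible in the global–local mixing coefficient. Once the local estimates are delayed copies of the global one, the optimal portfolios discard the little independent information that remains in them.

We do not settle convergence on every graph or the conjectured behavior on paths [2, Conjectures 2.6, 4.1 and 4.2]. Our examples have growing degrees. We also leave open whether the limiting variance can stay bounded away from zero as $n\to\infty$.

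---

## Appendix A. Symmetry and portfolio representation

### A.1 Proof of Lemma 4.1

Least-norm points are unique, so (1) commutes with automorphisms. Hence $\Pi_jx_j=x_j$, and the other root holds $x_0^*$.

The automorphisms fixing $v_j$ permute its children transitively. They also fix its parent, or the other root if $j=0$. Thus $\Pi_j$ maps each child's vector to the children's average, and fixes the two remaining vectors in the neighborhood.

It follows that $\Pi_j$ maps the affine hull in (1) onto the hull in the lemma, which is a subset of it. For $j=0$ we use $\operatorname{aff}\{x_0^*,x_0\}=\operatorname{aff}\{x_{-1},x_0\}$. The minimizer is fixed by $\Pi_j$, so it lies in this subset. ∎

### A.2 Proof of Proposition 5.1

The neighborhood of a leaf contains one leaf and one clique vertex. The neighborhood of a clique vertex contains $m$ of each. So every $x_v(1)$ has total weight $1/2$ on the clique and $1/2$ on the leaves. Affine combinations preserve these totals.

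The average $\frac1n\sum_vx_v(t)$ is invariant under automorphisms. For $t\ge1$ it therefore equals $1/(2m)$ on each clique vertex and $1/(2m^2)$ on each leaf. Every $x_v(t)$ converges to this vector, by the second fact quoted in Section 3.1. Its squared norm is $(m+1)/(4m^2)$. Multiplying by $n=m(m+1)$ gives the claim. ∎

## Appendix B. Coefficient dynamics: stage one

### B.1 Proof of Lemma 5.2

The vectors $z,p,h_1,h_2$ are orthogonal. We have $|z|^2=1/4$, and the other three are unit vectors. The lemma holds for $s=1,2$, with $y_1=1/\sqrt2$, $\xi_2=1/3$ and $y_2=1/(3\sqrt2)$.

Assume it holds up to some $s\ge2$, and put $\omega_s=(\xi_{s-1}-\xi_s)/2$. The identity $|F_s|^2=\xi_s$ gives

$$
1+4y_s^2=\xi_s(4-\xi_s)=\xi_s/\xi_{s+1}.
$$

Since $4\xi_s-1=\xi_s\xi_{s-1}$, it also gives $\xi_s\omega_s=2y_s^2$. Equivalently, $\omega_s=2|y_sy_{s-1}|$.

The points of $\operatorname{aff}\{F_s,F_s^*,F_{s-1}\}$ are

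$$
z+(\tfrac12\xi_s+\theta\omega_s)p+\theta y_{s-1}h_{s-1}+\lambda h_s,\qquad\theta,\lambda\in\mathbb R.
$$

The norm is least at $\lambda=0$ and

$$
\theta=-\frac{\xi_s\omega_s/2}{\omega_s^2+y_{s-1}^2}=-\frac{\xi_s^2}{1+4y_s^2}=-\xi_s\xi_{s+1}.
$$

As $h_{s+1}=h_{s-1}$, we get $|y_{s+1}|=\xi_s\xi_{s+1}|y_{s-1}|$. The coefficient of $p$ is $\xi_s/2-2\xi_{s+1}y_s^2=\xi_{s+1}/2$. Finally, minimality gives

$$
|F_{s+1}|^2=\langle F_{s+1},F_s\rangle=(1+\xi_s\xi_{s+1})/4=\xi_{s+1}.\qquad∎
$$

We record some consequences. For $s\ge2$, put

$$
E_s=F_{s-1}-F_s=\omega_sp+y_{s-1}h_{s-1}-y_sh_s.
$$

Minimality gives the following relations; the case $F_2\perp E_2$ is a direct calculation:

$$
F_s\perp E_s,\qquad F_{s+1}\perp E_s,\qquad\text{and hence}\qquad E_{s+1}\perp E_s.\tag{5}
$$

We have $1/4\le\xi_s\le1/3$ and $|E_s|^2=y_{s-1}^2(1+\xi_s^2+4y_s^2)$. Therefore

$$
4^{-s}\le|y_s|\le3^{1-s},\qquad |y_{s-1}|\le|E_s|\le1.2\,|y_{s-1}|,\qquad \operatorname{dist}\!\Big(\frac{E_s}{|E_s|},\operatorname{span}(h_1,h_2)\Big)\le2|y_s|.\tag{6}
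$$

### B.2 Risk of the local assets

**Lemma B.1.** *Let $1\le j\le L$. The vectors $x_j(j)$, $\Pi_jx_{j+1}(j)$ and $\Pi_jx_{j+1}(j+1)$, whenever defined, are supported on a set $W_j$ for which the following hold.*

1. *Every affine combination of these vectors has norm at least $R$.*
2. *Every $u$ supported on $W_j$ satisfies $|\langle u,f\rangle|\le\Delta^{-2}|u|$ and $\langle u,f^*\rangle=0$.*
3. *If $j<L$, then $|\langle\Pi_jx_{j+1}(j+1),g\rangle|\le1$.*

*Proof.* Let $W_j$ consist of the vertices within distance $j$ of $v_j$, together with the descendants of $v_j$ of depth at most $2j+2$. This set contains the three supports.

Consider a vertex of $W_j$ other than $v_0$. Its last common ancestor with $v_j$ is some $v_i$ with $1\le i\le j$, and its depth is at most $2i+2$. The interval $[i,2i+1]$ contains at most two powers of two, counting $1$. Hence $v_i$ has at most $\Delta^3$ descendants at each such depth, and

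$$
|W_j|\le1+L^2\Delta^3\le4L^2\Delta^3.
$$

The coefficients of an affine combination sum to $\Delta^2$. By Cauchy–Schwarz, its norm is at least $\Delta^2/\sqrt{|W_j|}\ge R$. This proves part 1.

Part 2 holds because $W_j$ contains just one child of $v_0$ and no child of the other root.

For part 3, let $A$ consist of $v_0$ and the $\Delta^2-1$ siblings of $v_2$. The vector $x_1(1)$ is constant on $A$. For $i\ge2$, the only input to $x_i(i)$ whose support can meet $A$ is $x_{i-1}(i-1)$. By induction, $x_i(i)$ is constant on $A$.

Also $|x_i(i)|\le|x_1(1)|\le\Delta$. Since $|A|=\Delta^2$, the constant has absolute value at most one. Taking $i=j+1$ and using $\Pi_jg=g$ proves part 3. ∎

### B.3 Proof of Theorem 5.3

The least-norm point of $x+U$, for a subspace $U$, is $x-P_Ux$. Suppose $U$ is spanned by unit vectors $u,u'$ with $|\langle u,u'\rangle|\le2/3$. Their inverse Gram matrix has norm at most $3$. This gives two facts:

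- **(P1)** $|P_Ux|\le2(|\langle x,u\rangle|+|\langle x,u'\rangle|)$.
- **(P2)** On this set of pairs, $P_U$ is Lipschitz in $(u,u')$ with an absolute constant.

The corresponding facts hold for a single direction. Define

$$
\varepsilon_t=\frac1R+\max_{0\le j\le\min(L,t-1)}|x_j(t)-F_{t-j}|.
$$

Applying $\Pi_j$ does not increase an error, because it fixes every $F_s$. The first round gives

$$
x_0(1)=f+O(\Delta^{-2}),\qquad \Pi_0x_1(1)=\frac{\Delta^2}{\Delta^2+2}\big(g+\Delta^{-4}\mathbf 1_D\big)=g+O(\Delta^{-1}).\tag{7}
$$

Here $D$ is the set of $\Delta^4+\Delta^6$ children and grandchildren of $v_0$. In particular, $\varepsilon_1=O(1/R)$.

We claim that

$$
\varepsilon_{t+1}=O(4^t\varepsilon_t)\tag{8}
$$

whenever $4^t\varepsilon_t$ is below a small absolute constant. Write $\varepsilon=\varepsilon_t$, and consider the update of $v_j$ for $j\le\min(L,t)$.

*Case 1: $j=0$.* If $t=1$, the inputs are within $O(\varepsilon)$ of $f,f^*,g$, by (7). The directions $f^*-f$ and $g-f$ have cosine $1/2$, so (P2) gives the output $F_2+O(\varepsilon)$.

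If $t\ge2$, the inputs are within $\varepsilon$ of $F_t,F_t^*,F_{t-1}$. By (6), the directions $2y_th_t$ and $E_t$ have length at least $4^{-t}$ and absolute cosine at most $1/3$. Their normalizations are perturbed by $O(4^t\varepsilon)$. Thus (P2) gives the output $F_{t+1}+O(4^t\varepsilon)$.

*Case 2: $j\ge1$ and $s=t-j\ge2$.* The inputs are within $\varepsilon$ of $F_{s+1},F_s,F_{s-1}$, with the last absent if $j=L$. By (5), the least-norm point of their reference hull is $F_{s+1}$. The directions $E_{s+1}$ and $E_s$ are orthogonal and have length at least $4^{-t}$. So (P2) gives the output $F_{s+1}+O(4^t\varepsilon)$.

*Case 3: $j\ge1$ and $t=j+1$.* The parent holds $x=F_2+O(\varepsilon)$, and $v_j$ holds $F_1+O(\varepsilon)$. Their difference is $E_2+O(\varepsilon)$, where $E_2\perp F_2$ and $|E_2|\ge1/\sqrt2$.

If $j<L$, the third input is $u=\Pi_jx_{j+1}(j+1)$. Lemma B.1 gives $|u|\ge R$ and

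$$
|\langle u,F_i\rangle|\le\Delta^{-2}|u|+1\le2|u|/R\qquad(i=1,2).
$$

Hence the unit direction of $u-x$ has inner product $O(\varepsilon)$ with both $F_1$ and $F_2$. The unit directions of the hull therefore have inner product $O(\varepsilon)$ with each other and with $x$. By (P1), the output is $F_2+O(\varepsilon)$.

*Case 4: $j\ge1$ and $t=j$.* The parent holds $x=f+O(\varepsilon)$. Let $u$ be the least-norm point of the affine hull of the remaining inputs. Let $w$ be their difference, omitted if there is only one distinct such input. Then $u\perp w$, and the full hull is $x+\operatorname{span}(u-x,w)$.

Both $u$ and $w$ are supported on $W_j$, and $|u|\ge R$. By part 2 of Lemma B.1, the unit directions of $u-x$ and $w$ have inner product $O(\varepsilon)$ with each other and with $x$. By (P1), the output is $F_1+O(\varepsilon)$.

This proves (8). Iteration gives $\varepsilon_t\le C_0^t4^{t^2}/R$ for an absolute constant $C_0$. For sufficiently large $C_1$, the hypothesis $R\ge e^{C_1t^2}$ ensures the smallness condition at every earlier step. The stated bound follows. ∎

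## Appendix C. Coefficient dynamics: stage two

### C.1 Proof of Theorem 4.3

Consider a locked state, and use primes for the next state. The update and the locking conditions are invariant under positive scaling, so assume $\ell_0=1$.

Write $|x|_S=\operatorname{dist}(x,S)$, which is a seminorm. Each $P\in\{Q,\Pi_0,\dots,\Pi_L\}$ is an orthogonal projection fixing $S$. Hence

$$
|Px|_S\le|x|_S,\qquad |x-Px|\le|x|_S.\tag{9}
$$

By (L3), $|\nu_j|_S\le8^j\delta\le\gamma/48$. Also $|\nu_0|_S=0$.

**Step 1: exact identities.** For $j<L$, put $w_j=\Pi_j\nu_{j+1}-c_j\nu_j$. This vector is orthogonal to $\nu_j$, and (9) gives

$$
1-c_j^2-\gamma^2\le|w_j|^2\le1-c_j^2.
$$

By Lemma 4.1, $x_j'=x_{j-1}-r_j$, where $r_j$ is the projection of $x_{j-1}$ on $\operatorname{span}(\nu_j,w_j)$. Since

$$
\langle x_{j-1},\Pi_j\nu_{j+1}\rangle=\langle x_j-e_j,\nu_{j+1}\rangle=\alpha_{j+1}-c_j\ell_j,
$$

we have

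$$
r_j=\alpha_j\nu_j+\beta_jw_j,\qquad\beta_j=\frac{\alpha_{j+1}-c_j(\ell_j+\alpha_j)}{|w_j|^2}.\tag{10}
$$

For $j=L$, take $w_L=0$ and $\beta_L=0$. Taking differences gives

$$
e_0'=-Qr_0,\qquad e_j'=e_{j-1}+r_{j-1}-r_j\quad(j\ge1).\tag{11}
$$

The vector $x_j'$ is orthogonal to $e_j$ and $r_j$. For $j\ge1$, the vector $x'_{j-1}$ is orthogonal to $\Pi_{j-1}e_j$ and is fixed by $\Pi_{j-1}$. So it too is orthogonal to $e_j$. For $j=0$, we have $\langle Qx_0',e_0\rangle=\langle x_0',e_0\rangle=0$. Therefore

$$
e_j'\perp e_j\qquad(0\le j\le L).\tag{12}
$$

For $j\ge1$, the same orthogonality relations and (10)–(12) give

$$
\langle x'_{j-1},e_j'\rangle=-\langle x'_{j-1},r_j\rangle=\langle e_j',r_j\rangle=\beta_j\langle e_j',w_j\rangle.\tag{13}
$$

**Step 2: lengths and mixing coefficients.** For $1\le j<L$, conditions (L1)–(L3) give

$$
|c_j|(\ell_j+|\alpha_j|)\le(1+\eta)\eta\,20^{-j-2}.
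$$

Substituting in (10), we obtain

$$
|\beta_j|\le2\eta\,20^{-j-1},\qquad |r_j|\le\eta\qquad(1\le j\le L).\tag{14}
$$

At the root, $r_0=\beta_0w_0$ and $\beta_0=(\alpha_1-c_0)/|w_0|^2$. By (L4), for small $\eta$,

$$
|\beta_0|\le0.34,\qquad |r_0|=\frac{|c_0|}{\sqrt{1-c_0^2}}+O(\eta),\qquad |r_0|_S\le0.34\cdot8\delta.\tag{15}
$$

The fraction in (15) lies in $[0.204,0.315]$. By (9), $|Qr_0|=|r_0|+O(\eta)$. Since $r_0\perp e_0$, equations (11) and (14) now give

$$
0.2\le\ell_0'\le0.32,\qquad 1\le\ell_1'\le1.1,\qquad 0.9\le\ell_j'/\ell_{j-1}\le1.1\quad(j\ge2).\tag{16}
$$

Thus $1\le\ell_j'/\ell_0'\le5.5\cdot20^{j-1}$ for $j\ge1$, which proves (L1) for the new state. By (13) and (14),

$$
|\alpha_j'|\le|\beta_j|\le0.1\,\eta\,20^{-j}\le\eta\,20^{-j}\ell_0'.
$$

This proves (L2).

**Step 3: distance from the old plane.** For $j\ge1$ we have $|w_j|_S\le9\cdot8^j\delta$. So (10), (14) and (L2) give $|r_j|_S\le\eta8^j\delta$. Moreover, $Qr_0=\beta_0(Q\nu_1-c_0\nu_0)$ lies in $S$. Using (11), (15) and (16), we get

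$$
|\nu_0'|_S=0,\qquad|\nu_1'|_S\le(0.34+\eta)\,8\delta\le2.8\,\delta,\tag{17}
$$

and, for $j\ge2$,

$$
|\nu_j'|_S\le\frac{\ell_{j-1}8^{j-1}+2\eta8^j}{0.9\,\ell_{j-1}}\,\delta\le0.15\cdot8^j\delta.\tag{18}
$$

**Step 4: angles.** Put $\tau=8^L\delta$. All old and new unit directions lie within $\tau$ of $S$. This space is two-dimensional, by (9) and (L4). Choose unit vectors $u_j,u_j'\in S$ within $2\tau$ of $\nu_j,\nu_j'$, respectively.

By (12), $|\langle u_j,u_j'\rangle|\le4\tau$. Let $J$ be a rotation of $S$ through a right angle. Then $u_j'$ is within $8\tau$ of one of $\pm Ju_j$, so $\nu_j'$ is within $10\tau$ of it. Since $J$ preserves inner products,

$$
\big||c_j'|-|c_j|\big|\le20\tau+4\tau=M\delta/2\qquad(0\le j<L).\tag{19}
$$

In particular, $|c_0'|\le0.3$.

**Step 5: distance from the new plane.** Let $u$ be the projection of $\nu_1'$ on $S$. By (17),

$$
|Q\nu_1'-u|=|Q(\nu_1'-u)|\le2.8\,\delta.
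$$

Also $|u|\ge0.99$ and $|\langle u,\nu_0'\rangle|=|c_0'|\le0.3$. Hence every vector of $S$ with norm at most one can be written as $\lambda\nu_0'+\lambda'u$ with $|\lambda'|\le2$. Such a vector lies within $5.6\,\delta$ of $S'=\operatorname{span}(\nu_0',Q\nu_1')$.

For $j\ge2$, it follows from (18) that

$$
\operatorname{dist}(\nu_j',S')\le0.15\cdot8^j\delta+5.6\,\delta\le8^j\delta/2.
$$

For $j=1$, (9) and (17) give $\operatorname{dist}(\nu_1',S')\le|\nu_1'-Q\nu_1'|\le2.8\,\delta$. For $j=0$ the distance is zero. Therefore $\delta'\le\delta/2$.

The term $M\delta$ thus decreases by at least $M\delta/2$. This covers the change of angles in (19), so (L3) and (L4) persist. The new state is locked.

**Step 6: convergence.** Return to the scale before normalization. By induction every later state is locked, and (16) gives $\ell_0(t+1)\le\ell_0(t)/3$. The root moves by $|e_0+r_0|\le2\ell_0(t)$ in one round. So $x_0(t)$ converges geometrically to a vector $x_\infty$ within $3\ell_0(T)$ of $x_0(T)$.

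By (L1), every $x_j(t)$ converges geometrically to the same vector. Since $\Pi_0x_\infty=x_\infty$ and $Qx_\infty=0$, all automorphisms fix $x_\infty$. Hence every agent converges to it. ∎

### C.2 Proof of Theorem 5.4

Choose an integer $T\ge L+8$ with

$$
2M\,3^{L-T}\le\gamma/2.
$$

The definitions of $M$ and $\gamma$ allow $T=O(L)$.

First consider the reference state $x_j=F_{T-j}$. It has $e_0=y_Th_T$ and $e_j=E_{T-j+1}$ for $j\ge1$. Its plane is $S=\operatorname{span}(h_1,h_2)$. From (5), (6) and $\xi_T\le\xi_3=3/11$, we obtain:

- $3^j\le\ell_j/\ell_0\le1.2\cdot4^j$ and $\alpha_j=0$ for $1\le j\le L$;
- $c_j=0$ for $1\le j<L$;
- $0.208\le|c_0|=|y_T|/|E_T|\le0.273$;
- $M\delta\le2M|y_{T-L+1}|\le\gamma/2$.

So the reference state is locked with room to spare.

By Theorem 5.3, once $R\ge e^{C_1T^2}$, each vector of the actual state at time $T$ is within $\varepsilon=e^{C_1T^2}/R$ of its reference vector. The reference vectors have norm at most one, and all reference lengths $\ell_j$ are at least $4^{-T}$. When $4^T\varepsilon$ is small, the perturbation therefore has the following effects.

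- Each $\ell_j$ changes by a factor $1+O(4^T\varepsilon)$.
- Each $\nu_j$ and $c_j$ changes by $O(4^T\varepsilon)$.
- Each $\alpha_j/\ell_0$ changes by $O(16^T\varepsilon)$.
- The projection on $S$, and hence $\delta$, changes by $O(4^T\varepsilon)$. This follows from (P2), since the reference state has $|Q\nu_1|\ge1/1.2$ and $|\langle\nu_0,Q\nu_1\rangle|\le0.273$.

The actual state is thus locked as soon as $M16^T\varepsilon/\gamma$ is below a small absolute constant. Since $T=O(L)$, it suffices that $R\ge\exp(C_2L^2)$ for an absolute constant $C_2$. As $L=2^k+1$, this follows from $\Delta\ge\exp(C4^k)$ when $C$ is large enough. We may also assume $\varepsilon\le10^{-3}$.

Theorem 4.3 now gives convergence, with

$$
|x_\infty-F_T|\le\varepsilon+3(|y_T|+\varepsilon)\le0.01.
$$

Since $|F_T|\ge\sqrt{2-\sqrt3}>0.51$, we have $|x_\infty|\ge1/2$. Undoing the scaling by $\Delta^2$ gives $\sigma_\infty^2\ge1/(4\Delta^4)$. By (4), $\Delta^4\le n^{4/(k+6)}$, which gives the bound on the price of anarchy. ∎

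### C.3 Proof of Corollary 5.5

The upper bound follows from (2). For large $N$, take

$$
k=\big\lfloor\tfrac14\log_2\ln N\big\rfloor,\qquad L=2^k+1,\qquad\Delta=\Big\lfloor\big(N/(2L+2)\big)^{1/(k+6)}\Big\rfloor.
$$

Then $4^k\le\sqrt{\ln N}$, while $\ln\Delta\sim(\ln N)/(k+6)$. So Theorem 5.4 applies. By (4), the tree $\mathcal T_{k,\Delta}$ has at most $N$ vertices, and

$$
\operatorname{PoA}(\mathcal T_{k,\Delta})\ge\frac{2\Delta^{k+6}}{4\Delta^4}=\frac{\Delta^{k+2}}2\ge N^{1-O(1/\log\log N)}.\qquad∎
$$
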